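# Fairness Decouples the Arms: Near-Optimal Planning in the Partially Observable Restless Bandit Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Restless bandits describe how a scarce intervention should be shared among patients whose condition is only partly observed. Herlihy, Prins, Srinivasan and Dickerson require each arm's pull probability to stay in an interval $[\ell,u]$, and optimize over stationary, state-agnostic policies for two-state arms. We introduce BlockFair, which competes with *all* fair policies and allows *arbitrary* finite arms: partially observed, multi-action, heterogeneous, multichain or periodic. It meets the budget and fairness constraints at every step. Up to any additive $\varepsilon$, it earns a $1-\tilde O(1/\sqrt\kappa)$ fraction of the optimal long-run reward, where $\kappa$ is the part of the budget that fairness leaves to the planner's discretion. For arms of bounded size it runs in time polynomial in the number of arms. The result needs $0<\ell$ and $u<1$. If either inequality fails, no algorithm approximates the optimal reward of general arms within any constant factor.

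## 1 Introduction

In a restless multi-armed bandit (RMAB), a planner repeatedly chooses which of $N$ independently evolving arms receive an intervention. Reward maximization may neglect most arms. Herlihy et al. [12] therefore ask that every arm be pulled with a probability in $[\ell,u]$ at every step. Their policy, ProbFair, fixes one probability for each two-state arm and ignores all observations. They leave larger state and action spaces, and non-stationary policies, as open directions.

Behind both directions is one question: can a planner efficiently approach the best policy that satisfies the fairness constraint? Existing theory suggests that strong assumptions are needed. Guarantees for general heterogeneous arms require observed states and a mixing condition [21, 28]. When states are hidden, the long-run value of even one arm cannot be approximated by any algorithm [19].

We show that the fairness constraint itself replaces these assumptions. Our contributions are:

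**(i)** A fair policy that is near-optimal among all state-aware, history-dependent fair policies, for arbitrary finite arms (Theorem 4.1).

**(ii)** The structural reason for this. Under fairness, each arm soon acquires a permanent *type*. An arm can imitate any other belief of its type without changing its expected use of the budget at any step (Section 4.1).

**(iii)** A proof that both fairness bounds are needed (Theorem 3.1), and an example showing that the relaxation we use has a gap of order $1/\sqrt\kappa$ (Section 5).

## 2 Restless Multi-Armed Bandit Model

**States, actions, and observability:** Each arm $i\in[N]$ has at most $n$ hidden states. The arms share a finite action set $\mathcal A$ and a finite signal set. At each step every arm receives an action, changes state and emits a signal. The planner sees only actions and signals. Initial states are independent, with known laws $\mathbf b=(b^1,\dots,b^N)$. We write $\mathbf b_t$ for the posterior beliefs at time $t$.

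**Transition matrices:** $M^i_{a,o}(s,s')$ is the probability that arm $i$, given action $a$ in state $s$, moves to $s'$ and emits $o$. All data are rational, and these entries are multiples of $1/D$. They are otherwise unrestricted. Fully observed, collapsing and unobserved arms are special cases.

**Objective and constraints:** Arm $i$ earns $r^i(s,a)\in[0,1]$. A *fair policy* satisfies two constraints at every step.

1. *Budget:* exactly $k_a$ arms receive action $a$, where $\sum_a k_a=N$.
2. *Probabilistic fairness:* $\Pr[a^i_t=a\mid\mathcal H_t]\in[\ell_a,u_a]\subseteq[0,1]$ for all $i$ and $a$. Here $\mathcal H_t$ contains all earlier actions, signals and random choices of the planner.

ProbFair satisfies this conditional constraint. Conditioning matters, since otherwise one initial coin toss could exclude a patient forever. Put
$$\ell_*=\min_a\ell_a,\qquad \kappa=\min_a\min\{k_a-\ell_aN,\ u_aN-k_a\}.$$
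We call $\kappa$ the *discretionary budget*. With two actions, $k$ pulls, and pull probabilities in $[\ell,u]$, these are $\ell_*=\min\{\ell,1-u\}$ and $\kappa=\min\{k-\ell N,\,uN-k\}$.

The benchmark is
$$\mathrm{OPT}=\sup_{\text{fair policies}}\ \limsup_{H\to\infty}\frac1H\,\mathbb E\sum_{t<H}\sum_i r^i(s^i_t,a^i_t).$$

## 3 Context, Motivation & Related Work

We first recall how arms are decoupled. We then ask why this is difficult for general arms, and whether one fairness bound would be enough.

### 3.1 Background: Relaxation-based Policies

Following Whittle [26], one may impose the budget in expectation only. A *fair lottery* is a distribution $p$ on $\mathcal A$ with $\ell_a\le p(a)\le u_a$ for all $a$. A *fair single-arm policy* chooses a fair lottery from that arm's own history.

Let $R_T(\mathbf b)$ be the largest total $T$-step reward of $N$ such policies, subject to $\sum_i\Pr[a^i_t=a]=k_a$ for every $a$ and every $t<T$. No fair policy earns more than $R_T(\mathbf b)$ in $T$ steps. The difficulty is to find a horizon $T$ at which $R_T$ describes the long run.

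### 3.2 Motivation: Arms That Do Not Mix

**Irreversible events:** Patients may drop out, or belong to an unknown cluster that never changes, such as the two adherence clusters discussed in [12]. The long-run value then depends on the initial belief, and may depend on early decisions.

**Periodicity:** If all patients respond only on weekdays, spare weekend capacity is useless. Demand must be controlled step by step.

**Permanent information:** Suppose that a pull swaps two hidden states, passivity preserves them, and there are no signals. Whatever the planner initially knows stays relevant forever, although the hidden chain mixes under every fixed lottery with $0<p<1$.

### 3.3 One-sided Fairness and Computability

A lower bound on pull probabilities does not by itself make general arms tractable.

**Theorem 3.1.** *Fix rationals $0\le\ell<\alpha<u\le1$ with $\ell=0$ or $u=1$, and fix $\delta\in(0,1/2)$. For two-action cohorts with $k=\alpha N$ and $\kappa\ge1$, no algorithm distinguishes $\mathrm{OPT}\ge(1-\delta)\lfloor\kappa\rfloor$ from $\mathrm{OPT}\le\delta\lfloor\kappa\rfloor$. This remains true if $N$ must exceed a given computable function of $n$ and $D$.*

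Appendix B gives the reduction. It uses arms with many states, and does not concern the two-state model of [12].

### 3.4 Additional Related Work

Among fair RMABs, Li and Varakantham [16] adapt the Whittle index to window constraints on two-state arms. Wang, Xiong and Li [25] obtain asymptotic optimality under long-run activation floors, assuming observed states and a global attractor.

Without fairness, the closest result is that of Zhang, Hong and Wang [28]. They obtain an $O(\sqrt N)$ total gap for observed heterogeneous arms whose optimal single-arm policies mix (see also [21]). Guarantees under partial observation concern special families, such as the two-state and monotone arms of [11] and the collapsing arms of [20]. Recent work on larger hidden state spaces approximates indices [17]. For bounded arms and $\kappa=\Theta(N)$, our gap for the fair problem is $O(\sqrt{N\log N})$. To our knowledge, no earlier long-run guarantee covers arbitrary partially observed arms.

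For a single partially observed system, long-run values can be approximated under Doeblin [4] or revealing [2] conditions. A cohort need satisfy neither. It also has $n^N$ states, and a fair policy may give almost all joint actions probability zero.

Several of our tools have antecedents. Kaijser [15] exhibited permanent information in filters, and Chigansky and van Handel [5] characterized its absence. Our frames resemble the transition classes of Allahbakhshi and Quas [1]. Following a virtual arm is an idea of Hong et al. [14]. Belief grids [18] and scaling before randomized rounding [22] are standard.

## 4 Methodological Approach

BlockFair works in blocks of $T$ steps. At the start of each block it solves the relaxation from the current beliefs. Most arms then follow their single-arm policies independently, while a small random *buffer* of arms absorbs fluctuations in demand.

Throughout, $K$ denotes a number of the form
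$$K=(2D/\ell_*)^{(n+1)^{cn}}.$$
The absolute constant $c$ may increase from one statement to the next. The algorithm uses the value from Theorem 4.5.

**Theorem 4.1.** *Let $\ell_*>0$, $\kappa>0$ and $\varepsilon\in(0,1)$. BlockFair has parameters*
$$T=\mathrm{poly}(KN/\varepsilon),\qquad \gamma=O\Big(\sqrt{\log(KN/\varepsilon)/\kappa}\Big)$$
*for which the following hold.*

1. *It is a fair policy.*
2. *At time zero it outputs a number $V\ge\mathrm{OPT}-\varepsilon$.*
3. *In every block, its expected reward per step is at least $(1-2\gamma)\max\{V,\mathrm{OPT}\}-\varepsilon$.*
4. *Block $j$ takes time $(KN/\varepsilon)^{O(n)}$ times a polynomial in the input length and $\log(j+2)$.*

For fixed $n$, the running time is polynomial in $N$, $D$, $1/\ell_*$ and $1/\varepsilon$, and these enter $\gamma$ only through a logarithm. Inverse-polynomial fairness margins are therefore enough. For example, if $\ell=k/(2N)$, $u=1-1/N$ and $k\le N/2$, the relative loss is $\tilde O(1/\sqrt k)$.

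### 4.1 Bounding the Horizon: Structural Approach

**Overview:** We (1) describe what can be known permanently about an arm, (2) show that everything else is forgotten under every fair policy, and (3) show that the relaxation depends little on what is forgotten. Appendix C contains the full proofs.

Fix an arm. A *letter* is an action–signal pair, and a *word* $w$ is a sequence of letters. Let $M_w$ be the corresponding matrix product. We write $|X|$ for the sum of the absolute entries of a vector or matrix.

Draw an edge $s\to s'$ if some letter allows that transition. A *closed class* is a strongly connected component with no outgoing edge. Its states are *recurrent*. States $s,s'$ *merge* if $M_w(s,z)>0$ and $M_w(s',z)>0$ for some state $z$ and some possibly empty word $w$.

**Definition 4.2.** A *frame* is a matrix $F$ whose rows $F_j$ are probability vectors such that:

- (F1) each row is supported in one closed class;
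- (F2) states in the supports of different rows never merge;
- (F3) for every word $w$, the mass $|F_jM_w|$ has the same value $m(F,w)$ for all $j$.

The rows of a frame are hypotheses that neither coalesce nor can be told apart. If $m(F,w)>0$, then $F\cdot w=FM_w/m(F,w)$ is again a frame. A frame is *maximal for a closed class $C$* if it has a row in $C$ and no frame with a row in $C$ has more rows. Such frames exist, since a point mass in $C$ is a frame and rows have disjoint supports. Maximality passes to $F\cdot w$.

The *pattern* of a frame is the ordered list of its row supports. Form a graph on the patterns of frames maximal for $C$. It has an edge $P\to P'$ if, for some letter and every $j$, each state of $P'_j$ can be reached from $P_j$ by that letter. There are at most $L=(n+1)^n$ nodes, each with an outgoing edge.

Fix one strongly connected component of this graph that no edge leaves. Frames with patterns in it are *core frames*. The component has a period $\varpi\le L$, and the *phase* of a core frame is the cyclic class of its pattern.

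A belief is *settled* if it equals $\lambda F$, with $F$ a core frame and $\lambda$ a probability vector. Such a representation has *type* $(C,\lambda,\text{phase of }F)$. After a word $w$, this belief becomes $\lambda(F\cdot w)$. Its type is therefore unchanged after any multiple of $Q=L!$ steps, whatever the planner does.

**Lemma 4.3.** *Let $T\ge2$ and $t\ge K\log T$. Under any fair single-arm policy and from any initial belief, the expected distance from the belief at time $t$ to the settled beliefs is at most $T^{-2}$.*

*Proof sketch.* Merging lowers one bounded potential and learning raises another. Fairness forces both to continue until $M_w$ nearly factors through a frame. Maximality turns this into a contraction. ∎

Say that $b'$ *imitates* $b$ *at cost* $c$ if, for every fair single-arm policy from $b$, there is one from $b'$ that

- has the same $\Pr[a_t=a]$ for all $a$ and all $t<T$, and
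- earns at most $c$ less in these $T$ steps.

**Lemma 4.4.** *(a) Any belief $b'$ imitates $b$ at cost $4T\sqrt{|b-b'|}$. (b) If $T\ge2$ and $b,b'$ are settled with the same type, then $b'$ imitates $b$ at cost $K\log T$.*

*Proof sketch.* The arm repeatedly tries to catch up with a virtual arm started from $b$. When it is not copying the virtual policy, it plays the lottery that restores the correct expected demand. This lottery is an average of fair lotteries, so it is fair. ∎

Because imitation preserves demand at every step, it can be applied to all arms at once inside the relaxation.

**Theorem 4.5.** *For each $T\ge2$ there is a multiple $t_0\le K\log T$ of $Q$ such that, under every fair policy and for every multiple $t\ge t_0$ of $Q$,*
$$\big|\mathbb E R_T(\mathbf b_t)-\mathbb E R_T(\mathbf b_{t_0})\big|\le NK\log T.$$

The bound does not grow with $t$, so mistakes made in successive blocks do not accumulate. Frames appear only in the analysis.

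### 4.2 Computing the Lotteries: Algorithmic Approach

Let $T\ge2$ be the least multiple of $Q$ with $NK\log T\le\varepsilon T/8$. Set
$$\eta=\Big(\frac{\varepsilon}{100NT}\Big)^2,\qquad \xi=\frac{\varepsilon}{100N^3T},\qquad \gamma=8\sqrt{\frac{\log(N/\xi)}{\kappa}},$$
with $\gamma$ rounded up to a rational by at most a factor of two. If $\gamma\ge1/2$, the algorithm computes $V$ as below and always allocates uniformly at random.

The planner stores an approximate belief $x^i_t$ for each arm. It updates this by Bayes' rule and rounds it at time $t$ with error at most $\eta/(t+1)^2$.

Within a block it also uses a grid of at most $(2n/\eta+2)^n$ beliefs, to which any belief can be rounded with error at most $\eta$. The *grid chain* starts at the rounded stored belief. From grid point $x$, action $a$ produces signal $o$ with probability $|xM_{a,o}|$, and the updated belief is rounded to the grid. In both schemes, a signal of probability zero leads to a fixed default belief.

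Let $z^i_t(x,a)\ge0$ be occupancy variables for these chains. We maximize $\sum_{i,t,x,a}z^i_t(x,a)\sum_s x(s)r^i(s,a)$ subject to the chains' initial and flow equations and to
$$\ell_a\sum_{a'}z^i_t(x,a')\le z^i_t(x,a)\le u_a\sum_{a'}z^i_t(x,a'),\qquad \Big|\sum_{i,x}z^i_t(x,a)-k_a\Big|\le NT\eta. \tag{1}$$
Policy $\pi^i$ tracks the grid point and plays the lottery proportional to $z^i_t(x,\cdot)$. If that vector vanishes, it plays $(k_a/N)_a$.

**Algorithm 1 (BlockFair).** For each block $j=0,1,\dots$:

1. Solve (1) from the stored beliefs, obtaining policies $\pi^i$ and a value $\mathrm{LP}_j$. If $j=0$, output $V=\mathrm{LP}_0/T$.
2. Put each arm in the buffer independently with probability $\gamma$. Let $I$ be the set of other arms.
3. Run Algorithm 2 for $T$ steps.

### 4.3 Sampling Approach

Let $p^i$ be the current lottery of $\pi^i$. We test whether, for every action $a$,
$$\sum_{i\in I}(p^i(a)-\ell_a)\le k_a-\ell_aN,\quad \sum_{i\in I}(u_a-p^i(a))\le u_aN-k_a,\quad \sum_{i\in I}p^i(a)\le(1-\tfrac\gamma2)k_a. \tag{2}$$
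To *abort* is to use a fresh uniformly random allocation at this and every remaining step of the block.

**Algorithm 2 (Sample).**

1. Abort if (2) fails.
2. Abort with probability $2N^2\xi$.
3. Draw the actions of the arms in $I$ independently from their lotteries. Abort if some action $a$ is drawn more than $k_a$ times.
4. Assign the unused slots to the buffer arms uniformly at random.

Step 2 offsets the small bias caused by aborting in Step 3, so that fairness holds exactly.

**Lemma 4.6.** *BlockFair is fair, and $\mathbb E\,\mathrm{LP}_j\ge\mathbb E R_T(\mathbf b_{jT})-\varepsilon T/8$. If $\gamma<1/2$, its expected reward in block $j$ is at least $(1-\gamma)\,\mathbb E\,\mathrm{LP}_j-\varepsilon T/8$.*

## 5 Analytical Evaluation

We evaluate the guarantee on one explicit family. Each arm's state is redrawn independently at every step, equals $1$ with probability $\alpha=k/N$, and is observed. A pull in state $1$ earns $1$, and nothing else earns reward. Let $X$ count the arms in state $1$.

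### 5.1 Price of State Agnosticism

Fix $\alpha<1/2$, $\ell=\alpha/2$ and $u=1/2$. Every state-agnostic policy earns $\alpha k$ per step. Whenever $(1-\alpha)X\le k$, a fair policy can pull each arm in state $1$ with probability $1/2$. Hence $\mathrm{OPT}=(1-o(1))k/2$ as $N\to\infty$. State-agnostic planning obtains a fraction tending to $2\alpha$, while BlockFair obtains a fraction tending to $1$.

### 5.2 Price of Decoupling

Take $\alpha=1/2$, $\ell=1/4$ and $u=3/4$, so that $\kappa=N/4$. The relaxation earns $3N/8$ per step in the long run. A fair policy earns at most
$$\mathbb E\min\{3X/4,\ (N+X)/4\}=3N/8-\mathbb E|X-N/2|/4.$$
The relative gap is $\Theta(1/\sqrt\kappa)$. Thus no comparison with this relaxation can improve our rate by more than the logarithmic factor.

## 6 Conclusion and Future Work

Two-sided probabilistic fairness permits near-optimal planning for arbitrary finite arms once the discretionary budget is large, and one-sided fairness does not. The result is theoretical. The running time is polynomial in $D$ rather than $\log D$, and its exponent grows rapidly with $n$. Open directions include (1) reducing these two dependencies and (2) efficient planning when $\kappa$ is small.

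## A Notation

$W_t$ is the set of words of length $t$, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the all-ones column.

For a fair single-arm policy $\pi$, let $\pi[w]$ be the product of the probabilities it gives to the actions along $w$. Thus $\pi[w]\ge\ell_*^t$ on $W_t$. From belief $b$, the probability of reading $w$ and ending in $s$ is $\pi[w](bM_w)(s)$. Since each $\sum_oM_{a,o}$ is stochastic, every real matrix $X$ satisfies
$$\sum_{w\in W_t}\pi[w]\,|XM_w|\le|X|,\quad\text{with equality if }X\ge0. \tag{3}$$
For nonzero vectors $x,z\ge0$, we also use
$$\Big|\frac{x}{|x|}-\frac{z}{|z|}\Big|\le\frac{2|x-z|}{|x|}. \tag{4}$$

Suppose an arm's lotteries depend on private randomness or on other arms. Replace each lottery by its conditional expectation given that arm's word. This yields a fair single-arm policy with the same law of words and states. In particular, a policy with fair marginals that meets the budget in expectation earns at most $R_T(\mathbf b)$ in $T$ steps.

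Given $\mathcal H_t$, the hidden states are independent with laws $\mathbf b_t$. Under any fair policy,
$$R_T(\mathbf b)\le R_{T+t}(\mathbf b)\le R_T(\mathbf b)+Nt,\qquad \mathbb E R_T(\mathbf b_t)\le R_{T+t}(\mathbf b). \tag{5}$$
The first inequality follows by extending a solution with the lottery $(k_a/N)_a$, and the second by truncating. For the third, follow the policy for $t$ steps and then an optimal relaxed solution.

## B Intractability of One-sided Fairness

*Proof of Theorem 3.1.* It is undecidable whether a probabilistic finite automaton accepts some word with probability above $1-\delta$ or accepts every word with probability at most $\delta$, given that one of these holds [6, 19]. Let $\mathrm{val}$ be the supremum of its acceptance probabilities. Assume $u=1$. The case $\ell=0$ follows by exchanging the actions.

Build an arm that emits no information. It holds the automaton's state and a pointer, which advances cyclically through the input alphabet and an extra symbol *stop*. A pull leaves the automaton unchanged. Passivity feeds it the symbol under the pointer. On *stop*, the arm enters an absorbing winning or losing state, according to whether the automaton accepts. The winning state has reward $1$, and all others have reward $0$.

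The planner can enter any word and then *stop*, almost surely. It pulls with certainty at unwanted symbols, and with probability $\ell<1$ at the wanted one. Conversely, its actions are independent of the automaton's random transitions, so it wins with probability at most $\mathrm{val}$.

Use $h=\lfloor\kappa\rfloor$ copies of this arm and $N-h$ arms with zero reward. Whatever probabilities $p^1,\dots,p^h\in[\ell,u]$ the copies use, $h\le\kappa$ gives $(k-\sum_ip^i)/(N-h)\in[\ell,u]$. Assign this probability to the other arms. Any marginals summing to $k$ are realized by a distribution on $k$-subsets [23]. Hence $\mathrm{OPT}=h\cdot\mathrm{val}$ for every admissible $N$. ∎

## C BlockFair: Proofs

We use three standard facts.

- **Hoffman's bound** [13, 7; 8, Theorem 10.5]. Let $A$ be an integer matrix with at most $n$ columns and all subdeterminants at most $\Delta$ in absolute value. If $Ax'\le\zeta\mathbf 1$ with $\zeta\ge0$, then some $x$ with $Ax\le0$ satisfies $\|x-x'\|_\infty\le n\Delta\zeta$.
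- **Wielandt's bound** [27]. In a strongly connected aperiodic graph with at most $L$ nodes, any two nodes are joined by a walk of length exactly $L^2$.
- **Chernoff's bound** [3]. A sum of independent $[0,1]$-valued variables with mean at most $(1-\delta)c$ exceeds $c$ with probability at most $e^{-\delta^2c/2}$.

The spans of the vectors $M_v\mathbf 1$, over words $v$ of length at most $j$, increase with $j$ and stay constant once two consecutive spans agree [10, 24]. It therefore suffices to check (F3) on words of length at most $n$. For prescribed disjoint row supports, these conditions are linear equations in at most $n$ variables. Multiplied by $D^n$, they have integer coefficients and subdeterminants at most $\Delta=n!\,D^{n^2}$.

### C.1 Approximate Factorization

In C.1 and C.2, all matrices are restricted to the recurrent states. For $X\ge0$, let
$$e(X)=\min\{|X-\Lambda G|:\ G\text{ a frame},\ \Lambda\ge0\}.$$
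The minimum exists because frames form a compact set and $|\Lambda G|=|\Lambda|$. Matrices of the form $\Lambda G$ keep that form when multiplied by $M_w$. By (3), $\sum_{w\in W_t}\pi[w]e(XM_w)$ is therefore nonincreasing in $t$.

**Lemma C.1.** *There is $\tau=(2nD/\ell_*)^{O(n^2)}$ such that every fair $\pi$ satisfies $\sum_{w\in W_\tau}\pi[w]e(M_w)\le1/(44n^2)$.*

*Proof.* Fix $\theta\in(0,1)$ and an integer $J$, chosen at the end.

**Step 1: merging.** For $X\ge0$ with columns $X^s$, let $\Phi(X)=\sum_s\|X^s\|$. Let $\delta(X)$ be the maximum of $\|X^s\|+\|X^{s'}\|-\|X^s+X^{s'}\|$ over merging pairs.

A merging pair reaches a common state along some word of length exactly $n^2$: take a shortest path in the graph of pairs and extend it. Both transition weights are at least $D^{-n^2}$. The triangle inequality, applied to each column, gives
$$\sum_{v\in W_{n^2}}\pi[v]\Phi(XM_v)\le\Phi(X)-(\ell_*/D)^{n^2}\delta(X).$$
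The identity matrix has $\Phi\le n$. Hence at some time $t_1\le Jn^2$,
$$\sum_{w\in W_{t_1}}\pi[w]\delta(M_w)\le n(D/\ell_*)^{n^2}/J. \tag{6}$$

We now round a square matrix $X\ge0$, scaled so that $|X|=1$. Set all columns of norm at most $\theta$ to zero, at cost at most $n^2\theta$. If two remaining columns merge, their unit directions $\hat x,\hat x'$ satisfy
$$\delta(X)\ge\theta\,(2-\|\hat x+\hat x'\|)\ge\theta\|\hat x-\hat x'\|^2/4.$$
In each connected component of the merging relation on the remaining columns, turn every column to the direction of one representative, preserving its norm. This costs at most
$$2n^2\sqrt{\delta(X)/\theta}\le n^2\big(\theta+\delta(X)/\theta^2\big).$$

The result is a product $\Lambda H$. The columns of $\Lambda$ are probability vectors, and $H\ge0$ has one row per component. These rows satisfy (F2). They also satisfy (F1), because merging recurrent states lie in the same closed class. Undoing the scaling,
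$$|X-\Lambda H|\le n^2\big(2\theta|X|+\delta(X)/\theta^2\big),\qquad |H|\le\sqrt n\,|X|. \tag{7}$$

**Step 2: learning.** Let $H\ge0$ have at most $n$ rows, satisfying (F1) and (F2). Put $\Psi(H)=\|H\mathbf 1\|\le|H|$. Let $x_v^\perp$ be the component of $HM_v\mathbf 1$ orthogonal to $H\mathbf 1$. Define $\delta'(H)=\max_v\|x_v^\perp\|^2/|H|$, over words of length at most $n$, with $\delta'(0)=0$.

For every $t$ we have $\sum_{v\in W_t}\pi[v]HM_v\mathbf 1=H\mathbf 1$. In particular, the weighted sum of $\Psi$ is nondecreasing in time. The norm of $HM_v\mathbf 1$ exceeds its component along $H\mathbf 1$ by at least $\|x_v^\perp\|^2/(2|H|)$. Therefore
$$\sum_{v\in W_n}\pi[v]\Psi(HM_v)\ge\Psi(H)+\ell_*^n\delta'(H)/2.$$
Hence at some time $t_2\le Jn$,
$$\sum_{v\in W_{t_2}}\pi[v]\delta'(HM_v)\le2\ell_*^{-n}|H|/J. \tag{8}$$

To round such a matrix $H$, scale it so that $|H|=1$. Discard rows of mass at most $\theta$, at cost at most $n\theta$. The other rows, once normalized, satisfy the equations of (F3) on words of length at most $n$ with error at most $2\sqrt{\delta'(H)}/\theta$.

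By Hoffman's bound, they lie within total distance $2\Gamma\sqrt{\delta'(H)}/\theta$ of an exact nonnegative solution with no larger supports, where $\Gamma=n^2\Delta D^n$. That solution is zero or a multiple of a frame. Restoring the row masses and using the AM–GM inequality,
$$e(H)\le2n\theta|H|+\Gamma^2\delta'(H)/\theta^3. \tag{9}$$

**Step 3: combining.** Apply (7) to each $M_w$ with $w\in W_{t_1}$. Then apply (8) and (9) to the resulting $H$ under the continuation of $\pi$, noting that $e(\Lambda HM_v)\le e(HM_v)$. By (3), (6) and monotonicity, the weighted sum of $e$ at time $\tau=J(n^2+n)$ is at most
$$4n^3\theta+\frac{n^3\big((D/\ell_*)^{n^2}+2\Gamma^2\ell_*^{-n}\big)}{J\theta^3}.$$
Take $\theta=1/(400n^5)$, and $J=(2nD/\ell_*)^{O(n^2)}$ large enough that the second term is at most $1/(100n^2)$. ∎

### C.2 Contraction

For a vector $x\ge0$, let $d(x,F)=\min_{\lambda\ge0}|x-\lambda F|$. Allowing signed $\lambda$ gives the same minimum, because the rows of $F$ have disjoint supports.

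**Lemma C.2.** *For every maximal frame $F$, vector $x\ge0$, fair $\pi$ and integer $j\ge0$,*
$$\sum_{w\in W_{j\tau}}\pi[w]\sqrt{m(F,w)\,d(xM_w,F\cdot w)}\le2^{-j}\sqrt{d(x,F)},$$
*where terms with $m(F,w)=0$ are zero.*

*Proof.* Fix $w$ with $m=m(F,w)>0$. Write $F'=F\cdot w$ and $e=e(M_w)=|M_w-\Lambda G|$. We claim that some $\Lambda'\ge0$ satisfies
$$m\,|M_w-\Lambda'F'|\le11n\,e\,|M_w|. \tag{10}$$
Let $\zeta=e/m$. If $\zeta\ge1/(4n)$, take $\Lambda'=0$.

Otherwise put $B=F\Lambda/m$, so that $|F'_i-(BG)_i|\le\zeta$ for each row $i$. If $F$ is maximal for $C$, this forces $G$ to have a row in $C$. Thus $G$ has no more rows than $F$.

Each row $i$ of $B$ sums to more than $3/4$, and so has an entry above $3/(4n)$. The corresponding row of $G$ has more than $2/3$ of its mass on the support of $F'_i$. These supports are disjoint, so different $i$ select different rows of $G$. The selection is therefore a bijection, and we relabel to make it the identity.

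The mass of $(BG)_i$ outside the support of $F'_i$ is at most $\zeta$. Hence $\sum_{i'\ne i}B_{ii'}\le3\zeta/2$. It follows that $|F'_i-B_{ii}G_i|\le5\zeta/2$, and then that $|F'_i-G_i|\le5\zeta$. Since $|\Lambda|\le2|M_w|$ and $m\le|M_w|$,
$$m|M_w-\Lambda F'|\le me+5e|\Lambda|\le11e|M_w|.$$
This proves (10).

Now write $x=\lambda F+z$ with $|z|=d(x,F)$. Then
$$xM_w=(m\lambda+z\Lambda')F'+z(M_w-\Lambda'F').$$
Thus $m\,d(xM_w,F')\le11n\,e(M_w)\,|M_w|\,d(x,F)$. Take square roots and sum over $W_\tau$. By Cauchy–Schwarz, (3) and Lemma C.1, the sum is at most
$$\sqrt{11n\cdot\tfrac1{44n^2}\cdot n\cdot d(x,F)}=\tfrac12\sqrt{d(x,F)}.$$
Iterate, using $m(F,wv)=m(F,w)\,m(F\cdot w,v)$. ∎

### C.3 Settling

Put $\rho=D^{-L^3}/(n\Delta)$.

**Lemma C.3.** *Let $F,F'$ be core frames for the same class, with the same phase, and let $q=\varpi L^2$. Some $v\in W_q$ satisfies $F'M_v\ge\rho F$ entrywise.*

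*Proof.* The frames whose row supports are contained in those of $F'$ form a polytope of dimension less than $n$. By Carathéodory's theorem, some vertex $E$ satisfies $F'\ge E/n$. By Cramer's rule, the nonzero entries of $E$ are at least $1/\Delta$.

Every predecessor of the pattern of $F'$ is also a predecessor of the pattern of $E$. Thus $E$ is a core frame with the same phase.

Apply Wielandt's bound to the graph of $\varpi$-step walks on this cyclic class. It gives a walk of length $q$ from the pattern of $E$ to that of $F$. For the corresponding word $v$, each row of $EM_v$ is positive on the support of the same row of $F$. These positive entries are at least $D^{-q}/\Delta$, and $q\le L^3$. ∎

The predecessor argument also shows that the core frames form a finite union of polytopes. A nearest settled belief therefore always exists.

*Proof of Lemma 4.3.* From any state, a recurrent state is reached within $n$ steps with probability at least $(\ell_*/D)^n$. After $j'n$ steps, the expected mass on other states is at most $(1-(\ell_*/D)^n)^{j'}$. By (3), discarding it changes later weighted distances by at most this amount.

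For each recurrent $s$ there is a core frame $F^s$ with an entry at least $\rho$ at $s$. Indeed, take any core frame for the class of $s$, choose a state of that class with weight at least $1/n$, and follow a path of length at most $n$ from it to $s$.

Let $x$ be a belief on recurrent states. For each $w$ with $xM_w\ne0$, choose a recurrent $s$ whose row of $M_w$ has the largest mass. Then
$$d(xM_w,F^s\cdot w)\le|xM_w|\le m(F^s,w)/\rho,$$
and so
$$d(xM_w,F^s\cdot w)\le\rho^{-1/2}\sqrt{m(F^s,w)\,d(xM_w,F^s\cdot w)}.$$
Summing Lemma C.2 over $s$, the weighted distance after $j\tau$ steps to the cone of multiples of settled beliefs is at most $n\rho^{-1/2}2^{-j}$. This cone is invariant, so the bound persists.

By (4), at any time $t\ge j'n+j\tau$ the expected distance in the lemma is at most
$$2\big(1-(\ell_*/D)^n\big)^{j'}+2n\rho^{-1/2}2^{-j}.$$
This is at most $T^{-2}$ for some $j,j'$ with $j'n+j\tau\le K\log T$. ∎

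### C.4 Imitation

Both parts of Lemma 4.4 use the following procedure.

**Copying with parameter $B>1$.** Fix a fair $\pi$, a virtual belief $b$ and a real belief $b'$. Let $P$ and $P'$ be the laws of words under $\pi$ from $b$ and $b'$. Call $w$ *good* if $P'(v)\le BP(v)$ for every prefix $v$ of $w$, including $w$ itself.

With probability $1/B$, the real arm starts by *copying*: it follows $\pi$ for as long as its word is good. At time $t$, it is copying with word $w$ with probability
$$\mu_t(w)=P'(w)\,\mathbb 1[w\text{ good}]/B\le P(w).$$
When it is not copying, it plays the average of the lotteries of $\pi$ under the normalization of $P-\mu_t$ on $W_t$. This lottery is fair. The probability of not copying equals the total mass of $P-\mu_t$. Hence the expected lottery at each step is exactly that of $\pi$ from $b$.

At the end, the procedure reports a *virtual word*. This is the real word if the arm is still copying, and otherwise a draw from the normalized residual measure. The virtual word has law $P$.

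*Proof of Lemma 4.4(a).* We may assume $\delta=|b-b'|>0$. Copy with $B=1+\sqrt\delta$. Let $\mathcal E$ be the event that the word of length $T$ is not good. Summing over first violating prefixes gives $P(\mathcal E)\le P'(\mathcal E)/B$. By (3), $P'(\mathcal E)-P(\mathcal E)\le\delta$. Hence $P'(\mathcal E)/B\le\sqrt\delta$.

The arm therefore copies throughout except with probability at most $2\sqrt\delta$. Moreover, the rewards of $\pi$ from $b$ and $b'$ differ by at most $T\delta$. The total loss is at most $T(2\sqrt\delta+\delta)\le4T\sqrt\delta$. ∎

*Proof of Lemma 4.4(b).* We maintain a virtual history with the law generated by $\pi$ from $b$. The virtual and real beliefs always have the same type. Let $j=\lceil\log_2(4nT\sqrt{2/\rho})\rceil$. We proceed in rounds with two parts.

*First part ($q$ steps).* Simulate the virtual arm privately. Give the real arm the same lotteries, with independent draws. Let $F$ and $F'$ be the resulting virtual and real frames.

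Since $\varpi$ divides $q$, the frame $F$ has the phase that the real frame had when the round began. Condition on the virtual run. The real arm reads the word given by Lemma C.3 with probability at least $\ell_*^q\rho$, and in that case $F'\ge\rho F$.

*Second part ($j\tau$ steps).* Copy the continuation of $\pi$ with $B=2$, from real belief $\lambda F'$ and virtual belief $\lambda F$. Append the reported word to the virtual history. The round *succeeds* if the two beliefs end within distance $T^{-2}$.

Suppose $F'\ge\rho F$. Then $P'(w)\ge\rho P(w)$, and each row $F_iM_w$ is supported inside the support of $(F'\cdot w)_i$. For $P(w)>0$, inequality (4) gives
$$d(F_iM_w,F'\cdot w)\ge\tfrac12m(F,w)\,\big|(F\cdot w)_i-(F'\cdot w)_i\big|.$$
Lemma C.2, applied to $F'$ and $x=F_i$, now yields
$$\sum_{w\in W_{j\tau}}P(w)\sqrt{|(F\cdot w)_i-(F'\cdot w)_i|}\le2^{-j}\sqrt{2/\rho}\le\frac1{4nT}.$$
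By Markov's inequality, all rows agree within $T^{-2}$ with $P$-probability at least $3/4$. Good words have $P$-probability at least $1/2$, so words with both properties have $P$-probability at least $1/4$. The arm finishes copying with such a word $w$ with probability $P'(w)/2\ge\rho P(w)/2$.

Thus, whatever happened earlier, a round succeeds with probability at least $\ell_*^q\rho^2/8$. After the first success, use part (a) for the remaining steps, at cost at most $4$. Stop the construction at time $T$.

Conditionally on the past, each part matches the expected lotteries of the continuation of $\pi$ and extends the virtual history with the correct law. All action probabilities therefore agree. The reward loss is at most $4$ plus the expected time spent in rounds, which gives
$$4+\frac{8(q+j\tau)}{\ell_*^q\rho^2}\le K\log T.\qquad∎$$

*Proof of Theorem 4.5.* Choose a multiple $t_0$ of $Q$ as in Lemma 4.3. For each arm, let $\tilde b^i$ be a settled belief nearest to $b^i_{t_0}$, with a fixed representation.

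Let $\tilde b^i_t$ be its update by the word that the arm reads between $t_0$ and $t$. If that word is impossible from $\tilde b^i$, set $\tilde b^i_t=\tilde b^i$. In either case the type is unchanged. By (3) and (4),
$$\mathbb E|b^i_t-\tilde b^i_t|\le2\,\mathbb E|b^i_{t_0}-\tilde b^i|\le2T^{-2}.$$

Imitation preserves feasibility in the relaxation. Apply Lemma 4.4, in both directions, along the chain $\mathbf b_{t_0},\tilde{\mathbf b},\tilde{\mathbf b}_t,\mathbf b_t$. By Jensen's inequality, the expected change in $R_T$ is at most $N(4+K\log T+4\sqrt2)$. Enlarging $K$ completes the proof. ∎

### C.5 One Block

**Lemma C.4.** *Track an arm's belief by Bayes' rule, with rounding error at most $\eta_t$ at time $t$, obtaining $x_w$ after word $w$. Let $\hat P$ be the law of words under $\pi$ when signals are generated from these rounded beliefs. Then*
$$\sum_{w\in W_t}\big|\pi[w]\,bM_w-\hat P(w)x_w\big|\le\eta_0+\dots+\eta_t.$$
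*Under the true law, the expected distance between the true and rounded beliefs is at most twice this bound.*

*Proof.* By (3), an exact update does not increase the left side. Rounding adds at most $\eta_t$, since $\hat P$ is a probability law. This proves the first claim by induction. The same bound holds for the distance between the two laws of words, so the triangle inequality gives the second claim. ∎

*Proof of Lemma 4.6.* **Feasibility.** The budget holds by construction. A uniform allocation gives each action a probability at least $\kappa/N$ inside its interval. So assume $\gamma<1/2$, which implies $\kappa\ge1$. Note also that $|\mathcal A|\le N$ and $k_a\ge\kappa$.

Suppose (2) holds. Its third inequality, summed over $a$, shows that the buffer is nonempty. Its first two show that
$$\bar p(a)=\frac{k_a-\sum_{i\in I}p^i(a)}{N-|I|}\in[\ell_a,u_a].$$
By Chernoff's bound, Step 3 aborts with probability at most $Ne^{-\gamma^2\kappa/8}\le\xi$. Without Step 2, each arm's action probabilities would thus be within $2N\xi$ of $p^i$ or of $\bar p$. Mixing in the uniform allocation with weight $2N^2\xi$ supplies a margin of $2N\xi\kappa\ge2N\xi$. Fairness follows.

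**Value of the program.** Let $\mathbf x$ be the stored beliefs at the start of the block. Lemma C.4 gives $\mathbb E|x^i-b^i_{jT}|\le4\eta$.

The same lemma compares a policy run in the grid chain with that policy run in the true model from $x^i$. At each step, their action probabilities and rewards differ by at most $T\eta$. Any fair policy in the grid chain has occupancies satisfying the flow and fairness constraints, and any such occupancies are realized by the lotteries of Section 4.2 [9]. Therefore
$$\mathrm{LP}_j\ge R_T(\mathbf x)-NT^2\eta.$$
Lemma 4.4(a) gives $\mathbb E R_T(\mathbf x)\ge\mathbb E R_T(\mathbf b_{jT})-8NT\sqrt\eta$. The two errors sum to at most $\varepsilon T/8$.

**Reward.** First suppose that the true beliefs equal $\mathbf x$. Then the policies $\pi^i$ together earn at least $\mathrm{LP}_j-NT^2\eta$. Their expected demand for $a$ is within $2NT\eta\le\gamma\kappa/4$ of $k_a$.

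Consider the ideal process in which the arms of $I$ follow these policies independently for the whole block. Counting the random choice of $I$, each left side of (2) is a sum of $N$ independent $[0,1]$-valued variables. Its mean is at most $1-\gamma/4$ times the right side, and each right side is at least $\kappa/2$. So (2) fails at a given step with probability at most $3Ne^{-\gamma^2\kappa/64}\le3\xi$.

The real and ideal processes agree on $I$ until the first abort. An abort occurs with probability at most
$$T(4\xi+2N^2\xi)\le\varepsilon/(10N).$$
The expected block reward is therefore at least $(1-\gamma)\mathrm{LP}_j-NT^2\eta-\varepsilon T/10$.

Finally, replacing $\mathbf x$ by the true beliefs changes the joint law of the hidden states by at most $\sum_i|x^i-b^i_{jT}|$. This costs at most $4N^2T\eta$ in expectation. The errors again sum to at most $\varepsilon T/8$. ∎

### C.6 Proof of Theorem 4.1

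By the choice of $T$, both $Nt_0$ and the error in Theorem 4.5 are at most $\varepsilon T/8$. In particular, $t_0\le T$.

**Upper bound.** Consider any fair policy. By Theorem 4.5 and (5), its expected reward in each interval $[t_0+jT,\,t_0+(j+1)T)$ is at most
$$\mathbb E R_T(\mathbf b_{t_0+jT})\le\mathbb E R_T(\mathbf b_{t_0})+\varepsilon T/8\le R_T(\mathbf b)+\varepsilon T/4.$$
With Lemma 4.6 for $j=0$, this gives $\mathrm{OPT}\le V+3\varepsilon/8$, which proves part 2.

**Lower bound.** Part 3 is trivial if $\gamma\ge1/2$. Otherwise, block $0$ of BlockFair earns at least $(1-\gamma)TV-\varepsilon T/8$. By (5), it earns at most $Nt_0+\mathbb E R_T(\mathbf b_{t_0})$. BlockFair is itself fair, so Theorem 4.5 gives, for every $j\ge1$,
$$\mathbb E R_T(\mathbf b_{jT})\ge(1-\gamma)TV-3\varepsilon T/8.$$
By Lemma 4.6, every block earns at least $(1-\gamma)^2TV-5\varepsilon T/8$. Together with $V\ge\mathrm{OPT}-3\varepsilon/8$, this proves part 3.

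**Fairness and running time.** Part 1 is in Lemma 4.6. For part 4, program (1) has at most $NT|\mathcal A|(2n/\eta+2)^n$ variables, and each belief stored at time $t$ needs $O(n\log(n(t+2)/\eta))$ bits. Finally, $T=\mathrm{poly}(KN/\varepsilon)$ gives $\log(N/\xi)=O(\log(KN/\varepsilon))$, which is the stated bound on $\gamma$. ∎
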